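# Free energy confidence bounds without a range for the work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample confidence intervals based on the Jarzynski equality require prior knowledge of the work distribution, such as its range. We construct confidence bounds on the free energy difference from $n$ forward and $m$ reverse work measurements that are valid for every $n$, every $m$ and every work distribution. For $m=0$ and a known range they reduce to Gaffke's bounds and lie inside those of Rajaganapathy, Hua, and Salapaka. One run in each direction makes them finite with no range, moment or overlap assumption. At every sample size, no other range-free bound is appreciably sharper, up to a small change in the confidence level. For large samples they attain the optimal width, that of Bennett's estimator, with the exact constant.

## I. INTRODUCTION

Equilibrium free energies of small systems are routinely inferred from experiments that drive the system out of equilibrium. With energies in units of $k_BT$, the Jarzynski equality [1] relates the work $W$ to the free energy difference by

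$$e^{-\Delta F}=\langle e^{-W}\rangle .\tag{1}$$

Rare low values of the work dominate this average, so a finite sample can look converged when it is not.

Early error analyses relied on a model for the work [2] or on unknown features of its distribution [3]. Rajaganapathy, Hua, and Salapaka [4, Theorem 3] obtained a computable confidence interval for work in a known bounded range. They intersected an empirical Bernstein interval with one based on the empirical distribution function.

Sharper intervals for a bounded mean are now available. The interval of Gaffke [5], also studied in [6], was proved valid by Vlassis and Thomas [7] and asymptotically efficient by Ming *et al.* [8]. Other recent constructions appear in [9–11]. For two-sided inference on a mean, some prior restriction on the distribution is unavoidable [12].

Many protocols can also be run backward. The Crooks relation [13] then leads to Bennett's estimator [14], which is asymptotically efficient [15,16]. Its usual error bars are asymptotic or Bayesian [17]. The closest finite-sample work is that of Micaletto [18], who proves deviation inequalities and lower bounds in terms of the overlap of the two distributions. As stressed there, the overlap is unknown, so these results do not certify a given data set, and plug-in error bars can undercover.

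Thus the computable guarantees above need a range, and the guarantees with Bennett's precision need the unknown distribution. We give bounds that:

1. are computed from the data and hold for all sample sizes and work distributions;
2. imply Theorem 3 of [4] in its setting, and need no range once both directions are sampled;
3. are nearly optimal at every sample size, however far from equilibrium the protocol is;
4. attain Bennett's width for large samples.

For $m=0$ the bounds are Gaffke's. The new content is the case in which both directions are sampled.

Section II states the assumptions. Section III constructs the bounds and proves their validity. Section IV proves their sharpness, and Sec. V discusses consequences and limitations.

## II. THE JARZYNSKI AND BENNETT ESTIMATORS

Let $W_1,\dots,W_n$ be the forward work values. Let $W_{n+1},\dots,W_N$ be the negatives of the $m$ reverse work values, where $N=n+m\ge1$.

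**Assumption 1.** (a) The forward distribution $\rho$ on $\mathbb R$ has $e^{-\Delta F}=\int e^{-w}\rho(dw)<\infty$.

(b) The $W_i$ are independent. The first $n$ have distribution $\rho$, and the last $m$ have distribution
$$\rho_R(dw)=e^{\Delta F-w}\rho(dw).\tag{2}$$

(c) The support of $\rho$ lies between known limits $W_{\min}\ge-\infty$ and $W_{\max}\le\infty$.

*Note.* Equation (2) is the Crooks relation. Condition (c) is empty when both limits are infinite, and we call this case *range-free*. The setting of [4] is $m=0$ with both limits finite.

The assumption is invariant under *time reversal*, which exchanges the two samples and maps
$$(W_i,\,n,\,m,\,\Delta F,\,W_{\min},\,W_{\max})\mapsto(-W_i,\,m,\,n,\,-\Delta F,\,-W_{\max},\,-W_{\min}).$$
Every statement about upper bounds therefore has a counterpart for lower bounds.

The Jarzynski estimator replaces the average in (1) by the mean over the forward runs. To describe Bennett's estimator, let $n,m\ge1$, and put $t=m/N$ and $M=nm/N$. Define
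$$p_\theta(w)=\frac{te^{\theta-w}}{1-t+te^{\theta-w}},\qquad p_i=p_\theta(W_i),$$
$$S(\theta)=\sum_{i=1}^N(p_i-t),\qquad V(\theta)=\sum_{i=1}^Np_i(1-p_i),\qquad X(\theta)=\sum_{i=1}^N(p_i-t)^2 .$$
Then $S'=V$ and $|V'|\le V$. Bennett's estimator $\Delta\hat F_B$ is the zero of $S$. Writing $\bar V=E\,V(\Delta F)$, its asymptotic variance is
$$\sigma^2=\frac1{\bar V}-\frac1n-\frac1m .\tag{3}$$

We record some identities. Let $\mu=(1-t)\rho+t\rho_R$ and $p=p_{\Delta F}$. By (2), $t\rho_R=p\mu$ and $(1-t)\rho=(1-p)\mu$. Hence $\int p\,d\mu=t$, and
$$\bar X:=E\,X(\Delta F)=M-\bar V,\qquad \int p\,d\rho=t-\frac{\bar X}n,\qquad \int p\,d\rho_R=t+\frac{\bar X}m .\tag{4}$$
It follows that $S(\Delta F)$ has mean zero and variance $\bar X\bar V/M=\bar V^2\sigma^2$.

## III. CONFIDENCE BOUNDS

### A. Via polynomial coefficients

Let $E_0,E_1,\dots$ be auxiliary independent exponential variables of mean one. For a finite real tuple $y$, define
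$$T_y=\sum_i y_iE_i,\qquad Q(y)=P(T_y\le0).$$
If $y$ has at least two nonzero entries, $T_y$ has a continuous density. Its value at zero is denoted by $f(y)$, and is continuous in $y$ by Fourier inversion. The characteristic function identity
$$\frac1{1-isz}-\frac1{1-isz'}=\frac{is(z-z')}{(1-isz)(1-isz')}$$
gives, for any tuple $c$,
$$Q(c,z)-Q(c,z')=(z'-z)f(c,z,z')\tag{5}$$
whenever the right side is defined.

For entries in $[-1,\infty)$ and $0\le\tau<1$, let $y^\tau$ have entries $y_i/(1+\tau y_i)$. For an $N$-tuple $c$, put
$$A_k(c)=\binom Nk^{-1}\sum_{|I|=k}\ \prod_{i\in I}(1+c_i).$$

**Lemma 1: Exchange identity.** For $y\in[-1,\infty)^{N+1}$ there are unique numbers $K_0(y),\dots,K_N(y)$ such that
$$Q(y^\tau)=\sum_{k=0}^N\binom Nk\tau^k(1-\tau)^{N-k}K_k(y),\qquad 0\le\tau<1.\tag{6}$$
For $c\in[-1,\infty)^N$ and $u,v\ge-1$,
$$K_k(c,u)-K_k(c,v)=A_k(c)\,[Q(c,u)-Q(c,v)].\tag{7}$$
Each $K_k$ is symmetric, is nonincreasing in every entry, and takes values in $[0,1]$. It equals one if no entry is positive. It equals zero if no entry is negative and some entry is positive.

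*Proof.* First let $u\le0<v$. Integrating over the last exponential variable gives
$$Q(c,u)-Q(c,v)=E\,h_{u,v}(T_c),\qquad 
h_{u,v}(s)=\begin{cases}e^{s/v},&s\le0,\\ e^{s/u},&s>0,\end{cases}\tag{8}$$
where $e^{s/u}$ is read as zero if $u=0$.

Since $1/z^\tau=1/z+\tau$, we have $h_{u^\tau,v^\tau}(s)=e^{\tau s}h_{u,v}(s)$. The distribution of $T_{c^\tau}$ is that of $T_c$ reweighted by $e^{-\tau s}\prod_i(1+\tau c_i)$. The exponential factors cancel, so
$$Q((c,u)^\tau)-Q((c,v)^\tau)=\prod_{i=1}^N(1+\tau c_i)\,[Q(c,u)-Q(c,v)].\tag{9}$$
Taking differences extends (9) to all $u,v\ge-1$.

Starting from the zero tuple and changing one entry at a time, we see from (9) that $Q(y^\tau)$ is a polynomial of degree at most $N$. This gives (6). Expanding the factors $1+\tau c_i=(1-\tau)+\tau(1+c_i)$ in (9) gives (7), and hence monotonicity. In the two extreme cases, $Q(y^\tau)$ is identically one or zero. Monotonicity then gives $0\le K_k\le1$. ■

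**Definition 1: The bounds.** Put $W_0=W_{\max}$ and $y_i(\theta)=e^{\theta-W_i}-1$ for $0\le i\le N$. Thus $y_0=-1$ if $W_{\max}=\infty$. For $\alpha\in(0,1)$, let
$$H(\theta)=K_m\big(y_0(\theta),\dots,y_N(\theta)\big),\qquad \mathcal U=\sup\{\theta:H(\theta)>\alpha\}.$$
Let $\mathcal L$ be the negative of the bound $\mathcal U$ computed from the time-reversed data.

By Lemma 1, $H$ is nonincreasing, so $\mathcal U$ can be found by bisection.

*Remark.* For distinct nonzero entries, partial fractions give $Q(y)=\sum_{y_i<0}\prod_{j\ne i}y_i/(y_i-y_j)$. Substituting $y^\tau$ yields the explicit formula
$$K_m(y)=\sum_{i:\,y_i<0}A_m(y_{-i})\prod_{j\ne i}\frac{y_i}{y_i-y_j},\tag{10}$$
where $y_{-i}$ omits the $i$th entry.

The next lemma extends an inequality of Ming *et al.* [8], which is the case $m=0$.

**Lemma 2.** If $c\in(-1,\infty)^N$, $y_0\ge-1$ and $m\le k\le N$, then
$$K_m(y_0,c)\le A_m(c)/A_k(c).$$

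*Proof.* Choose $v>0$ larger than all entries, and replace $y_0,c_1,\dots,c_N$ by $v$ in this order. By (7),
$$K_k(y_0,c)=\sum_{j=0}^N\omega_jA_k(c^{(j)}),$$
where the $\omega_j\ge0$ do not depend on $k$, and $c^{(j)}$ is $c$ with its first $j$ entries replaced by $v$.

As a function of one variable $x=1+c_i$, the ratio $A_{l+1}/A_l$ is a positive multiple of $(e_{l+1}+xe_l)/(e_l+xe_{l-1})$. Here the $e_l$ are the elementary symmetric polynomials in the other variables $1+c_j$. This ratio is nondecreasing by Newton's inequality $e_l^2\ge e_{l-1}e_{l+1}$. Therefore $A_k/A_m$ is nondecreasing in every entry, and
$$1\ge K_k(y_0,c)\ge \frac{A_k(c)}{A_m(c)}K_m(y_0,c).\qquad\blacksquare$$

### B. Via chains

We next decompose a product of two-point distributions. The reduction to two-point distributions, the insertion of variables into a chain, and the use of log-concavity follow Vlassis and Thomas [7]. We will reweight the decomposition, so we need it as an exact identity and prove it in full.

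Fix pairs $u_i<0<v_i$ for $1\le i\le r$, and arbitrary numbers $u_0<0<v_{r+1}$. For $0\le j\le r$, let
$$C_j=(v_1,\dots,v_j,u_{j+1},\dots,u_r),\qquad D_j=(C_j,u_j),\qquad D_{j+1}=(C_j,v_{j+1}).$$
The two descriptions of $D_j$ agree up to the order of the entries. Also $Q(D_0)=1$ and $Q(D_{r+1})=0$. Thus the masses $Q(D_j)-Q(D_{j+1})\ge0$ at the points $C_j$ form a probability distribution on $\prod_i\{u_i,v_i\}$, which does not depend on $u_0$ or $v_{r+1}$.

We call this a *chain distribution*. There is one for each order in which the coordinates can be switched from $u_i$ to $v_i$.

**Lemma 3: Chain decomposition.** The joint distribution of independent mean-zero variables with values in $\{u_i,v_i\}$, $1\le i\le r$, is a mixture of chain distributions.

*Proof.* The case $r=0$ is trivial. For the induction, take one chain distribution and an independent mean-zero variable with values $u<0<v$. This variable equals $u$ with probability $q=v/(v-u)$. We show that the product is a mixture of the $r+1$ chains obtained by inserting the new pair.

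For a nonempty tuple $D$ with nonzero entries, put
$$a(D)=Q(D)-Q(D,v)=E[e^{T_D/v};\,T_D\le0],$$
$$b(D)=Q(D,u)-Q(D)=E[e^{T_D/u};\,T_D>0],$$
and $\Lambda(D)=a(D)/[a(D)+b(D)]$. This definition and (5) give
$$\Lambda(D)Q(D,u)+[1-\Lambda(D)]Q(D,v)=Q(D),\qquad 
\Lambda(D)=q\,\frac{f(D,v)}{f(D,u,v)}.\tag{11}$$

Write $\Lambda_j=\Lambda(D_j)$, so that $\Lambda_0=1$ and $\Lambda_{r+1}=0$. We claim that $\Lambda_j\ge\Lambda_{j+1}$, which is clear if $r=0$. For $r\ge1$, the density $g$ of $T_{C_j}$ is log-concave, being a convolution of log-concave densities. Hence
$$g(s-x)g(s'-x')\ge g(s'-x)g(s-x')\qquad(s<s',\ x<x').$$
Take $x=u_jE$ and $x'=v_{j+1}E'$, and average over independent exponential variables $E,E'$. Then multiply by $e^{s/v}e^{s'/u}$ and integrate over $s<0<s'$. The result is $a(D_j)b(D_{j+1})\ge b(D_j)a(D_{j+1})$, which proves the claim.

Give weight $\lambda_j=\Lambda_j-\Lambda_{j+1}$ to the chain
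$$(C_0,u),\dots,(C_j,u),(C_j,v),\dots,(C_r,v).$$
The masses of this mixture at $(C_j,u)$ and $(C_j,v)$ are, respectively,
$$\Lambda_jQ(D_j,u)-\Lambda_{j+1}Q(D_{j+1},u)-\lambda_jQ(C_j,u,v),\tag{12}$$
$$(1-\Lambda_j)Q(D_j,v)-(1-\Lambda_{j+1})Q(D_{j+1},v)+\lambda_jQ(C_j,u,v).$$
By (11), their sum is $Q(D_j)-Q(D_{j+1})$. For $z\ne0$, Eqs. (5) and (11) also give
$$\Lambda(C_j,z)\,[Q(C_j,z,u)-Q(C_j,u,v)]=q(v-z)f(C_j,z,v)=q\,[Q(C_j,z)-Q(C_j,v)].$$
Subtracting the case $z=v_{j+1}$ from the case $z=u_j$ shows that (12) equals $q[Q(D_j)-Q(D_{j+1})]$. Both masses are therefore those of the product. ■

### C. Combined bounds

We now combine the exchange identity with the chain decomposition. The factor $A_m$ in (7) is exactly the weight that the Crooks relation assigns to the pooled sample.

**Theorem 1.** Under Assumption 1, for all $n,m\ge0$ with $N\ge1$ and all $\alpha\in(0,1)$,
$$P(\Delta F>\mathcal U)\le\alpha,\qquad P(\Delta F<\mathcal L)\le\alpha .$$
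In particular, $\mathcal L\le\Delta F\le\mathcal U$ with probability at least $1-2\alpha$. The bound $\mathcal U$ is finite if $n\ge1$ or $W_{\max}<\infty$. The bound $\mathcal L$ is finite if $m\ge1$ or $W_{\min}>-\infty$.

*Proof.* By time reversal it suffices to treat $\mathcal U$. Evaluate all $y_i$ at $\theta=\Delta F$, and let $c=(y_1,\dots,y_N)$. If $\Delta F>\mathcal U$, then $K_m(y_0,c)\le\alpha$.

By (2), the sample has density $\prod_{i>n}(1+y_i)$ with respect to $\rho^{\otimes N}$. Since $K_m$ is symmetric, we may average this density over permutations:
$$P\big(K_m(y_0,c)\le\alpha\big)=E_{\rho^{\otimes N}}\big[A_m(c)\,\mathbb I_{\{K_m(y_0,c)\le\alpha\}}\big].\tag{13}$$

Under $\rho^{\otimes N}$, the $y_i$ are independent, have mean zero, and are at least $y_0$. If $y_0=0$, they all vanish and (13) is zero. So let $y_0<0$.

The common distribution $\nu$ of the $y_i$ is a mixture of the point mass at zero and of mean-zero distributions on pairs $y_0\le u<0<v$. The mixing measure on pairs is $(v-u)\nu(du)\nu(dv)/\int y_+\,d\nu$. By Lemma 3, it suffices to bound the expectation in (13) when some coordinates are zero and the other $r$ follow a chain distribution.

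Append these zeros to all $C_j$ and $D_j$, which does not change $Q$, and choose $u_0=y_0$. The numbers $k_j=K_m(D_j)$ satisfy $1=k_0\ge k_1\ge\dots\ge k_{r+1}=0$. By (7),
$$A_m(C_j)\,[Q(D_j)-Q(D_{j+1})]=k_j-k_{j+1}.$$
Since $y_0\le u_j$, we also have $K_m(y_0,C_j)\ge k_j$. The expectation is therefore at most
$$\sum_{j\le r:\ k_j\le\alpha}(k_j-k_{j+1})\le\alpha .$$

It remains to check finiteness. We have $H(\theta)=1$ for $\theta\le\min_iW_i$, and $H(\theta)=0$ for $\theta>W_{\max}$. Lemma 2 with $k=N$ gives $H(\theta)=O(e^{-n\theta})$ as $\theta\to\infty$. ■

*Note.* For any estimator $\Delta\hat F$, the error $\Delta F-\Delta\hat F$ lies in $[\mathcal L-\Delta\hat F,\ \mathcal U-\Delta\hat F]$ with the same confidence.

### D. Dispensing with the range of work

In the range-free case, (7) gives $H(\theta)=A_m(c)/A_N(c)$ for $\theta\ge\max_{i\ge1}W_i$, where $c=(y_1(\theta),\dots,y_N(\theta))$. With one run in each direction and $\alpha\le1/2$, this yields
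$$\mathcal L=-\ln\frac{e^{-W_1}+e^{-W_2}}{2\alpha},\qquad \mathcal U=\ln\frac{e^{W_1}+e^{W_2}}{2\alpha}.$$
For any $n,m\ge1$, if all observations equal $w$, it yields
$$\mathcal L=w-\frac{\ln(1/\alpha)}m,\qquad \mathcal U=w+\frac{\ln(1/\alpha)}n .\tag{14}$$

A contamination argument, as in [12] and [18, Proposition 9], shows that reverse runs are necessary when no range is known.

**Lemma 4.** Suppose that $P(\mathcal L'>\Delta F)\le\alpha$ for every $\rho$ satisfying Assumption 1(a). Then for every such $\rho$ and every $d>0$,
$$P(\mathcal L'>\Delta F-d)\le\alpha e^{md}.$$

*Proof.* Let $\rho'=(1-\epsilon)\rho+\epsilon\delta_w$, with $w$ chosen so that the free energy difference of $\rho'$ is $\Delta F-d$. Then $\rho'\ge(1-\epsilon)\rho$ and $\rho_R'\ge(1-\epsilon)e^{-d}\rho_R$. Validity at $\rho'$ gives
$$(1-\epsilon)^Ne^{-md}P(\mathcal L'>\Delta F-d)\le\alpha.$$
Let $\epsilon\to0$. ■

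For $m=0$, a range-free lower bound is thus $-\infty$ with probability at least $1-\alpha$. Taking $\rho=\delta_w$ and using time reversal shows that no nonrandomized range-free bound improves either endpoint of (14).

## IV. SHARPNESS RESULTS

We compare the bounds first with those of [4] and then with all valid bounds. Competing bounds may be randomized.

### A. Forward data only

Let $m=0$ and $-\infty<W_{\min}<W_{\max}<\infty$. Suppose that no observation equals $W_{\min}$. This holds almost surely under the continuity hypothesis of [4, Theorem 2].

Let $\bar Y$ and $\bar s^2$ be the empirical mean and variance of $Y_i=e^{-W_i}$, and let $\hat\Phi$ be the empirical distribution function of the work. For $\delta,\eta\in(0,1)$, put
$$R=e^{-W_{\min}}-e^{-W_{\max}},\quad \ell=\frac{\ln(3/\delta)}N,\quad \Psi=\bar s\sqrt{2\ell}+3R\ell,\quad \xi=\sqrt{\frac{\ln(2/\eta)}{2N}} .$$
Theorem 3 of [4] places $e^{-\Delta F}$ in $[\bar Y-\Psi,\bar Y+\Psi]\cap[\zeta_-,\zeta_+]$ with confidence $1-\delta-\eta$. Here, for $a,b\in[W_{\min},W_{\max}]$,
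$$\zeta_-=e^{-a}[\hat\Phi(a)-2\xi]+e^{-W_{\max}}[1-\hat\Phi(a)-2\xi],$$
$$\zeta_+=e^{-W_{\min}}[\hat\Phi(b)+2\xi]+e^{-b}[1-\hat\Phi(b)+2\xi].$$
The following comparison is in the spirit of those in [6,8].

**Lemma 5.** For $\alpha=(\delta+\eta)/2$, every such sample and all $a,b$, the interval $[\mathcal L,\mathcal U]$ is contained in the interval for $\Delta F$ of [4].

*Proof.* Let $\omega_i=E_i/\sum_{j=0}^NE_j$. Write $Z_-$ and $Z_+$ for $\sum_{i=0}^N\omega_iY_i$ with $Y_0=e^{-W_{\max}}$ and $Y_0=e^{-W_{\min}}$, respectively. Taking $\tau=0$ and $\tau\to1$ in (6) gives
$$\mathcal U=\sup\{\theta:P(Z_-\le e^{-\theta})>\alpha\},\qquad \mathcal L=\inf\{\theta:P(Z_+\ge e^{-\theta})>\alpha\},$$
with the data held fixed. These are Gaffke's bounds. It suffices to show that the tail probability at each of the four limits of [4] is at most $\alpha$.

Let $\zeta=\bar Y-\Psi$ and $Y_0=e^{-W_{\max}}$. If $\zeta<Y_0$, then $P(Z_-\le\zeta)=0$. Otherwise $\Psi\le R$. Put $1/\gamma=2R+\bar s/\sqrt{2\ell}$ and $\lambda=\gamma/(1-\gamma\Psi)$, so that $\lambda(\zeta-Y_0)\le1$. Integrating first over $E_0$,
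$$P(Z_-\le\zeta)\le E\,e^{-\lambda\sum_{i\ge1}(Y_i-\zeta)E_i}
=\prod_{i=1}^N\frac{1-\gamma\Psi}{1+\gamma(Y_i-\bar Y)} .$$
Using $\ln(1+x)\ge x-x^2/[2(1-|x|)]$ for $|x|<1$, we bound the product by
$$\exp\Big\{-N\Big[\gamma\Psi-\frac{\gamma^2\bar s^2}{2(1-\gamma R)}\Big]\Big\}\le e^{-N\ell}=\frac\delta3 .$$
The same argument applied to $-Y_i$ bounds $P(Z_+\ge\bar Y+\Psi)$.

The sum of any $k\ge1$ of $\omega_1,\dots,\omega_N$ is distributed as the $k$th smallest of $N$ uniform variables. By Hoeffding's binomial inequality, it exceeds $k/N-\xi$ with probability at least $1-\eta/2$. For $k=0$ this is trivial. Applied to $\{i\ge1:W_i\le a\}$, this event gives
$$Z_-\ge e^{-a}[\hat\Phi(a)-\xi]+e^{-W_{\max}}[1-\hat\Phi(a)+\xi]>\zeta_- .$$
Applied to $\{i\ge1:W_i>b\}$, it gives $Z_+<\zeta_+$ in the same way. ■

### B. Finite samples

Let $n,m\ge1$ and fix $\theta$. We write $\lesssim$ for an inequality up to an absolute constant. Define
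$$\kappa(\lambda)=\sum_{i=1}^N\ln(1-p_i+p_ie^\lambda),\qquad \kappa_0(\lambda)=N\ln(1-t+te^\lambda),$$
$$J_1=\sup_{\lambda\ge0}[\kappa(\lambda)-\kappa_0(\lambda)],\qquad J_2=\sup_{s\ge0}[-ms-\kappa(-s)],\qquad J=J_1+J_2 .$$
With $\tau=te^\lambda/(1-t+te^\lambda)$, we have
$$\kappa(\lambda)-\kappa_0(\lambda)=\sum_{i=1}^N\ln\frac{1+\tau y_i}{1+ty_i},\tag{15}$$
which is concave in $\tau$.

We use two facts about a sum of independent Bernoulli variables with variance $\varsigma^2$. First, its characteristic function at $s\in[-\pi,\pi]$ has modulus at most $e^{-2\varsigma^2s^2/\pi^2}$. Every point probability is therefore $\lesssim(1+\varsigma^2)^{-1/2}$. Second, if its mean is an integer, that integer is a median [19].

**Lemma 6.** For every sample, $H(\theta)\lesssim\sqrt{1+J}\,e^{-J}$.

*Proof.* Note that $\kappa'(0)=m+S$ and $\kappa_0'(0)=m$. If $S\le0$, concavity gives $J=0$ and the claim is trivial. So let $S>0$.

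Let $B$ be the mass function of a sum of independent Bernoulli$(p_i)$ variables, $1\le i\le N$. Let $b$ be the binomial$(N,t)$ mass function. Write $B_\lambda$ and $b_\lambda$ for their normalized tilts by $e^{\lambda k}$. These are again Bernoulli sums, with variances $\kappa''(\lambda)$ and $\kappa_0''(\lambda)$. Both variances have logarithmic derivative in $[-1,1]$, and $\kappa_0''(0)=M$. Direct expansion gives
$$g(k):=\frac{B(k)}{b(k)}=\frac{A_k(y_1,\dots,y_N)}{\prod_{i=1}^N(1+ty_i)} .\tag{16}$$
By Lemma 2, $H(\theta)\le g(m)/G$, where $G=\max_{k\ge m}g(k)$.

*The numerator.* Let $s>0$ solve $\kappa'(-s)=m$. Then
$$S=\int_0^s\kappa''(-u)\,du,\qquad J_2=\int_0^su\,\kappa''(-u)\,du,\qquad B(m)=e^{-J_2}B_{-s}(m).$$
Stirling's formula gives $b(m)\gtrsim(1+M)^{-1/2}$, so
$$g(m)\lesssim e^{-J_2}\sqrt{\frac{1+M}{1+\kappa''(-s)}} .\tag{17}$$

Put $\Gamma=[1+\kappa''(-s)](1+J_2)$. We claim that
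$$1+\kappa''(0)+S\lesssim\Gamma.\tag{18}$$
If $s\le1$, both $\kappa''(0)$ and $S$ are at most $e\,\kappa''(-s)$. If $s>1$, then $J_2\ge\kappa''(0)\int_0^1ue^{-u}du\ge\kappa''(0)/4$, and $S\le e\,\kappa''(0)+J_2$. This proves (18).

*The denominator.* For $\lambda\ge0$, $B_\lambda$ stochastically dominates $B_{-s}$, which has median $m$. Thus $B_\lambda$ gives mass at least $1/2$ to $\{k\ge m\}$. By Chebyshev's inequality, some $k\ge m$ also has $B_\lambda(k)\gtrsim[1+\kappa''(\lambda)]^{-1/2}$. Since $g=e^{\kappa(\lambda)-\kappa_0(\lambda)}B_\lambda/b_\lambda$, these two observations give
$$G\gtrsim e^{\kappa(\lambda)-\kappa_0(\lambda)}\max\Bigg\{1,\sqrt{\frac{1+\kappa_0''(\lambda)}{1+\kappa''(\lambda)}}\Bigg\}.\tag{19}$$

If $\kappa'(1)\le\kappa_0'(1)$, then $J_1$ is attained at some $\lambda\in[0,1]$. There $\kappa_0''(\lambda)\ge M/e$ and $1+\kappa''(\lambda)\lesssim\Gamma$, and we use the second term of the maximum. Otherwise,
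$$M/e\le\kappa_0'(1)-m<\kappa'(1)-m\le S+e\,\kappa''(0).$$
Then $1+M\lesssim\Gamma$, and we use the first term and take the supremum over $\lambda$. In both cases
$$G\gtrsim e^{J_1}\sqrt{(1+M)/\Gamma}.$$
Together with (17), this gives $H(\theta)\lesssim e^{-J}\sqrt{1+J_2}$. ■

**Theorem 2: Finite-sample optimality.** There is an absolute constant $C_*$ with the following property. Let $n,m\ge1$. Let $\mathcal U'$ be any bound such that $P(\Delta F>\mathcal U')\le\alpha'$ for every $\rho$ satisfying Assumption 1(a). Then for every such $\rho$ and every $\theta\in\mathbb R$, the range-free bound $\mathcal U$ satisfies
$$P(\mathcal U'<\theta<\mathcal U)\le C_*\frac{\alpha'}{\alpha}\sqrt{\ln(e/\alpha)} .\tag{20}$$
The time-reversed statement holds for $\mathcal L$.

*Proof.* If $\theta\le\Delta F$, the probability is at most $\alpha'$. So let $s=\theta-\Delta F>0$, and put $x=e^{\theta-w}$ and $y=x-1$. We construct a comparison distribution by the usual relative entropy projection onto a mean constraint; see, for example, [20].

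The function $\psi(\tau)=\int y/(1+\tau y)\,d\mu$ is continuous and nonincreasing on $[t,1)$. Moreover, $t(1-t)\psi(t)=\int p_\theta\,d\mu-t>0$. Let $\tau$ be a zero of $\psi$ if there is one. Otherwise let $\tau=1$, where $\psi(1)\ge0$ by monotone convergence.

The measure $\nu=\mu/(1+\tau y)$ satisfies $\int x\,d\nu=1$ and $\nu(\mathbb R)\le1$, with equality in the latter if $\tau<1$. Put $P'=\nu^{\otimes n}\otimes(x\nu)^{\otimes m}$.

We claim that $P'(\mathcal U'<\theta)\le\alpha'$. Place any missing mass of $\nu$ at a point $w$. The resulting forward distribution has free energy difference $\theta-\ln(1+\epsilon)$, where $\epsilon=[1-\nu(\mathbb R)]e^{\theta-w}$. Its sample distribution is at least $(1+\epsilon)^{-m}P'$. Hence
$$P'\big(\mathcal U'<\theta-\ln(1+\epsilon)\big)\le(1+\epsilon)^m\alpha',$$
and letting $w\to\infty$ proves the claim.

Since $\rho_R=e^{-s}x\rho$ and $\mu=(1-t+te^{-s}x)\rho$,
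$$\frac{dP}{dP'}=e^{-ms}\prod_{i=1}^N\frac{1+\tau y_i}{1-t+te^{-s}x_i}
=e^{-ms-\kappa(-s)}\prod_{i=1}^N\frac{1+\tau y_i}{1+ty_i}\le e^J .$$
The last step uses (15), with $\lambda\to\infty$ if $\tau=1$.

If $\theta<\mathcal U$, then $H(\theta)>\alpha$. Lemma 6 then gives $J\lesssim\ln(e/\alpha)$, and a second application gives $e^J\lesssim\alpha^{-1}\sqrt{\ln(e/\alpha)}$. Integrating $dP/dP'$ over $\{\mathcal U'<\theta<\mathcal U\}$ proves (20). ■

*Remark.* Take $\alpha'=\epsilon\alpha/[C_*\sqrt{\ln(e/\alpha)}]$. Then $\mathcal U$ excludes any given value whenever the competitor does, except with probability $\epsilon$. For fixed $\epsilon$, $\ln(1/\alpha')\sim\ln(1/\alpha)$ as $\alpha\to0$. The competitor may be designed for the true $\rho$, and the two samples need not overlap.

### C. Large samples

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The normal limit and efficiency of $\Delta\hat F_B$ are known [15,16,18]. The next theorem shows that the guarantee of Theorem 1 costs nothing at leading order.

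**Theorem 3: Bennett's width.** Fix $\alpha$. Consider any sequence of experiments satisfying Assumption 1, in which $\rho$, $n$, $m$ and the limits may all vary, such that
$$\sigma\to0,\qquad \sigma\min(n,m)\to\infty .\tag{21}$$

(i) The ratio $(\Delta\hat F_B-\Delta F)/\sigma$ is asymptotically standard normal, and
$$\mathcal U=\Delta\hat F_B+z_\alpha\sigma+o_P(\sigma),\qquad \mathcal L=\Delta\hat F_B-z_\alpha\sigma+o_P(\sigma).$$

(ii) Let $\mathcal U'$ have error probability at most $\alpha$ for all work distributions with the same support as $\rho$. Then for every $z\ge0$,
$$\limsup P(\mathcal U'<\Delta F+z\sigma)\le\Phi(z-z_\alpha)=\lim P(\mathcal U<\Delta F+z\sigma).$$
The time-reversed statement holds for $\mathcal L$.

*Proof.* (i) By (3) and (4),
$$\frac1{\bar V}=\sigma^2+\frac1M,\qquad \frac1{\bar X}=\frac1{(M\sigma)^2}+\frac1M,\qquad \frac1{\bar V^2\sigma^2}=\frac1{\bar V}+\frac1{\bar X}.$$
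Since $M\ge\min(n,m)/2$, all of $\bar V$, $\bar X$ and $\bar V\sigma$ tend to infinity. The summands of $S$ are bounded, so $Z:=S(\Delta F)/(\bar V\sigma)$ is asymptotically standard normal.

The variances of $V(\Delta F)$ and $X(\Delta F)$ are at most their means. Therefore, uniformly for $\theta=\Delta F+\sigma z$ with $z$ bounded,
$$\frac{V(\theta)}{\bar V}=1+o_P(1),\qquad \frac{S(\theta)}{\bar V\sigma}=Z+z+o_P(1),\qquad \frac{X(\theta)}{\bar X}=1+o_P(1).\tag{22}$$
The first two statements use $|V'|\le V$ and $S'=V$. The third uses
$$\big|\sqrt{X(\theta)}-\sqrt{X(\Delta F)}\big|\le\sigma|z|\sup\sqrt V=O_P(1),$$
where the supremum is between $\Delta F$ and $\theta$. In particular, $\Delta\hat F_B=\Delta F-\sigma Z+o_P(\sigma)$.

We now compute $H'$. Include $p_0=p_\theta(W_0)$, and put $d_i=p_i-t=t(1-t)y_i^t$ for $0\le i\le N$. Let $B^{(i)}$ be the mass function of the Bernoulli sum with the $N$ parameters $p_j$, $j\ne i$. The function $Q$ is invariant under positive scaling. Hence (7), (9) and (16) show that changing only $p_i$ changes $K_m$ by $B^{(i)}(m)/b(m)$ times the change in $Q(d)$. Applying (5) and the chain rule, we obtain, wherever $X(\theta)>2$,
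$$-H'(\theta)=\sum_{i=0}^Np_i(1-p_i)\,\frac{B^{(i)}(m)}{b(m)}\,f(d,d_i).\tag{23}$$

Both Bernoulli sums and sums $T_d$ with $|d_j|\le1$ obey the local central limit theorem, uniformly, as their variance $\varsigma^2$ tends to infinity. This follows from Lyapunov's theorem, Fourier inversion and dominated convergence. For Bernoulli sums, the dominating function was given in Sec. IV B. For $T_d$ with $\varsigma^2\ge2$, use
$$\prod_j(1+s^2d_j^2/\varsigma^2)^{-1/2}\le(1+s^2/\varsigma^2)^{-\varsigma^2/2}\le(1+s^2/2)^{-1}.$$

In (23), $B^{(i)}$ has mean $m+S+O(1)$ and variance $V+O(1)$. The sum $T_{(d,d_i)}$ has mean $S+O(1)$ and variance $X+O(1)$. Also $b(m)\sim(2\pi M)^{-1/2}$. Inserting (22) gives, uniformly for bounded $z$,
$$-\sigma H'(\Delta F+\sigma z)=\sigma\sqrt{\frac{\bar VM}{2\pi\bar X}}\,
\exp\Big[-\frac{\bar V^2\sigma^2(Z+z)^2}2\Big(\frac1{\bar V}+\frac1{\bar X}\Big)\Big]+o_P(1).$$
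The right side equals $\varphi(Z+z)+o_P(1)$. Since $H$ is monotone with values in $[0,1]$ and $Z=O_P(1)$, integration over large bounded intervals yields
$$H(\Delta F+\sigma z)=1-\Phi(Z+z)+o_P(1)$$
uniformly in $z$. Thus $\mathcal U=\Delta F+\sigma(z_\alpha-Z)+o_P(\sigma)$. Time reversal preserves $\sigma$ and negates $\Delta\hat F_B$, which gives the statement for $\mathcal L$.

(ii) We use the standard tilting argument; compare [18, Theorem 14]. Fix $z'>z$, put $\epsilon=z'/(\bar V\sigma)\to0$, and let $\rho'\propto e^{-\epsilon p}\rho$. Then $\rho'_R\propto e^{-\epsilon p}\rho_R$. Under either $\rho$ or $\rho_R$,
$$\ln E\,e^{-\epsilon p}=-\epsilon\,Ep+\big[\tfrac12+O(\epsilon)\big]\epsilon^2\operatorname{Var}p .$$
We also have $\epsilon^2(n\operatorname{Var}_\rho p+m\operatorname{Var}_{\rho_R}p)=z'^2$. By (4) and (21),
$$\Delta F'-\Delta F=\ln\frac{\int e^{-\epsilon p}d\rho}{\int e^{-\epsilon p}d\rho_R}
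=\frac{\epsilon\bar X}M+O\Big(\frac1{\min(n,m)}\Big)=z'\sigma+o(\sigma).$$
Eventually, then, the event $\{\mathcal U'<\Delta F+z\sigma\}$ has probability at most $\alpha$ under $\rho'$.

The likelihood ratio of the sample under $\rho'$ to that under $\rho$ is $\exp[-z'Z-z'^2/2+o(1)]$. The Neyman–Pearson lemma therefore bounds the upper limit of the probability under $\rho$ by $\Phi(z'-z_\alpha)$. Let $z'\downarrow z$. The equality for $\mathcal U$ follows from (i). ■

## V. DISCUSSION

Theorem 1 replaces the bounded range of [4] by reverse measurements, and Lemma 4 shows that the range cannot simply be dropped. Condition (21) holds for every fixed nonconstant work distribution when $m/N$ has a limit in $(0,1)$. It also allows the dissipation to grow with the sample size.

The gain over forward averaging can be exponential. For Gaussian work with mean dissipation $\bar w$, the Jarzynski estimator from $N$ forward runs has asymptotic variance $(e^{2\bar w}-1)/N$, and no finite range exists. For $n=m$, the Cauchy–Schwarz inequality gives
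$$\bar V\ge\frac N4\Big(\int\sqrt{\rho\rho_R}\Big)^2=\frac N4e^{-\bar w/2},\qquad\text{so}\qquad \sigma^2\le\frac{4(e^{\bar w/2}-1)}N .$$

If reverse runs are costly, a vanishing fraction of them suffices. Fix $\rho$, put $y=e^{\Delta F-w}-1$, and suppose that $0<\chi^2:=\int y^2d\rho<\infty$. With $I=\int y^2/(1+ty)\,d\rho$, Eq. (4) gives $N\sigma^2=I/[1-t(1-t)I]$, which tends to $\chi^2$ as $t\to0$. For $\sqrt n\ll m\ll n$, Theorem 3 therefore gives a rigorous range-free interval with the central limit width $2z_\alpha\chi/\sqrt n$ of the Jarzynski estimator. By Lemma 4, this is impossible for $m\ll\sqrt n$.

When $n=m$, valid bounds can also be obtained by applying Gaffke's test to the pair sums $p_i+p_{n+i}$, which have mean one at $\theta=\Delta F$. The result depends on an arbitrary pairing and loses information. On constant data its $p$-value at distance $d>0$ is $[(1+e^{-d})/2]^n>e^{-nd/2}$, so its interval is more than twice as wide as (14).

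Three limitations remain. We have not evaluated the constant $C_*$, which does not enter the bounds themselves. Formula (10) has terms of both signs and calls for extended precision at large $N$. Finally, the guarantees require independent runs that satisfy (2) exactly, so they do not cover instrument noise or incomplete equilibration between runs.
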